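# A CONVERSE TO THE THEOREM OF VON MISES AND GARTI

Claude

*Autonomous unpublished manuscript*

*(case of functions of finitely many moments)*

Garti's thesis[1] carries over to observations with several components a theorem of von Mises[2] on the Gaussian limit of statistical functions. We first recall its content.

Let $X_1,X_2,\dots$ be independent observations, drawn from possibly different distributions (the "collectives"). Let $S_n$ be the empirical distribution of the first $n$, and $V_n$ the mean of their distributions. The theorem gives constants $H_n>0$ and $K_n$ such that

$$H_n\,[f\{S_n\}-K_n]\Rightarrow \mathcal N(0,1). \tag{1}$$

It has three hypotheses. The function $f$ is twice differentiable on a convex set of distributions containing $S_n$ and $V_n$. The linear term of its Taylor expansion at $V_n$ obeys the classical limit theorem. The second-order term is negligible. The main application is to functions of finitely many moments.

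We ask whether a function of moments can tend to the Gaussian law *for any other reason*. With heavy tails the answer is not evident. Terms of different degrees may have the same size and might compensate one another. The vector of empirical moments may have no nondegenerate limit under any normalization, even along subsequences.

We prove that there is no other reason, when each observation is individually negligible. This last condition is automatic for identical collectives. The result holds:

- for polynomials in the moments, with no integrability assumption;
- for simple roots of algebraic equations in the moments, under a law of large numbers;
- for $C^\infty$ functions, if the law of large numbers holds at a power rate and $H_n$ grows at most like a power of $n$.

In these cases (1) is *equivalent* to a local form of the three hypotheses (§4). In this form the convex set depends on $n$ and contains $S_n$ with probability tending to one, and the second derivative is uniformly negligible on it. The set need not contain $V_n$.

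For identical collectives whose moments entering $f$ exist, we deduce in the same three cases that (1) alone forces $H_n/\sqrt n$ to vary slowly, excludes an asymptotic bias, and justifies both the usual studentization and the bootstrap (§5). It does *not* justify von Mises' formula for the limiting variance. At the rate $\sqrt n$ that formula is always a lower bound. It is exact if the integrands of the moments belong to $L^{4/3}$, and no smaller exponent suffices.

The later work on this theorem that we know gives sufficient conditions or rates. We mention Pinelis and Molzon[3] for functions of sums, and Jourdain and Tse and Flenghi and Jourdain[4] for general functionals. Converses are known for sums (Lévy, Feller), for Student's statistic[5] and for degenerate $U$-statistics.[6] Our reduction to a multilinear form in independent vectors is borrowed from the theory of the latter. Herry, Malicet and Poly[7] determine the limit laws of polynomials in an unbounded number of identically distributed variables having all moments. Here the number of arguments is fixed, but their laws vary with $n$ and may have no moments. We know of no earlier converse covering all polynomials in the moments without conditions on the tails.

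---

[1] Y. Garti, *Les lois de probabilité pour les fonctions statistiques (cas de collectifs à plusieurs dimensions)*, thesis, University of Istanbul; on arXiv, July 2021.

[2] R. von Mises, Ann. Inst. H. Poincaré 6 (1936), 185–212.

[3] I. Pinelis and R. Molzon, *Optimal-order bounds on the rate of convergence to normality in the multivariate delta method*, arXiv:0906.0177.

[4] B. Jourdain and A. Tse, arXiv:2002.01458; R. Flenghi and B. Jourdain, *Central limit theorem over non-linear functionals of empirical measures: beyond the iid setting*, arXiv:2204.06482.

[5] E. Giné, F. Götze and D. M. Mason, Ann. Probab. 25 (1997), 1514–1531.

[6] E. Giné and J. Zinn, Ann. Probab. 22 (1994), 117–125.

[7] R. Herry, D. Malicet and G. Poly, *Limit distributions for polynomials with independent and identically distributed entries*, arXiv:2412.06749.

---

**Definitions**

The $X_\nu$ take values in $\mathbb R^k$. Fix a Borel map $\alpha:\mathbb R^k\to\mathbb R^d$, and put $A(V)=\int\alpha\,dV$ for every distribution $V$ which integrates $\alpha$. A *function of moments* is

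$$f\{V\}=F(A(V)),$$

where $F$ is $C^\infty$ on an open set $\Omega\subset\mathbb R^d$. Its derivatives in the sense of von Mises are

$$f'\{V,x\}=F'(A(V))\,\alpha(x),\qquad f''\{V,x,x'\}=F''(A(V))\big(\alpha(x),\alpha(x')\big).$$

Write

$$Y_n=A(S_n)=Z_1+\dots+Z_n,\qquad Z_\nu=\alpha(X_\nu)/n.$$

When $Y_n\notin\Omega$, all statistics are given an arbitrary value.

For a real random variable $\zeta$, put $[\zeta]=\mathbb E\min(1,\zeta^2)$. Let $(Z_\nu')$ be an independent copy of $(Z_\nu)$, and set

$$\tilde Z_\nu=Z_\nu-Z'_\nu,\qquad \tilde Y_n=\sum_{\nu\le n}\tilde Z_\nu,\qquad q_\nu(u)=[u\cdot\tilde Z_\nu],\qquad Q(u)=\sum_{\nu\le n}q_\nu(u).$$

We call the observations *individually negligible* if

$$\varepsilon_n=\sup_{u\in\mathbb R^d}\ \frac{\max_{\nu\le n}q_\nu(u)}{1+Q(u)}\longrightarrow0. \tag{N}$$

For identical collectives $\varepsilon_n\le1/n$.

Condition (N) also holds if the differences $\Delta_\nu=\alpha(X_\nu)-\alpha(X_\nu')$ of independent copies form a tight family and $\sum_\nu[u\cdot\Delta_\nu]=\infty$ for every $u\neq0$. Indeed, we may replace $\tilde Z_\nu$ by $\Delta_\nu$ in (N). For $|u|\le\delta$ the numerator is then uniformly small with $\delta$. For $|u|\ge\delta$ the denominator tends uniformly to infinity, by Dini's theorem on the sphere and monotonicity along rays.

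A *body* is a compact convex set with interior points. By John's theorem, for every body $E\subset\mathbb R^d$ there is an invertible affine map $\Psi$ with

$$\{|\Psi|\le1\}\subset E\subset\{|\Psi|\le d\}.$$

We call it a John map of $E$. For a convex set $E$ and a smooth function $R$, put

$$\|R\|_E=\sup\big\{|R(y)|+|R'(y)h|+|R''(y)(h,h)|:\ y\in E,\ h\in E-E\big\}.$$

Leibniz's rule gives $\|R_1R_2\|_E\le2\|R_1\|_E\|R_2\|_E$. For random quantities, $\to$ means convergence in probability and $\Rightarrow$ convergence in law.

## §. 1. Preliminary lemmas

**1.1.** Let $P$ be a polynomial on $\mathbb R^d$ of degree at most $m$. Its derivative $B=P^{(m)}$ is a constant $m$-linear form, and taking $m$ successive differences gives

$$B(y_1^1-y_1^0,\dots,y_m^1-y_m^0)=\sum_{e\in\{0,1\}^m}(-1)^{m-e_1-\dots-e_m}P(y_1^{e_1}+\dots+y_m^{e_m}). \tag{2}$$

If $|P|\le M$ on a convex set $E$, then

$$|P^{(j)}(y)(h_1,\dots,h_j)|\le(4m^2)^jM\qquad(y\in E,\ h_i\in E-E). \tag{3}$$

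Indeed, A. A. Markov's inequality on the segment from $y$ to $z\in E$ gives $|P'(y)(z-y)|\le2m^2M$. Subtracting two such expressions proves the case $j=1$, and one iterates.

**1.2. Lemma.** *Let $g_u(z)=\min(1,(u\cdot z)^2)$. For every finite measure $\Lambda$ on $\mathbb R^d$ and every nonempty $U\subset\mathbb R^d$,*

$$\int\sup_{u\in U}g_u\,d\Lambda\le d^2\sup_{u\in U}\int g_u\,d\Lambda .$$

*Proof.* By continuity in $u$ and monotone convergence, we may suppose $U$ finite. Following Auerbach, choose in $U$ a basis $u_1,\dots,u_r$ of its span whose parallelepiped has maximal volume. By Cramer's rule, every $u\in U$ is $\sum c_iu_i$ with $|c_i|\le1$. Hence $g_u\le r\sum_i g_{u_i}$. Integrate. ∎

**1.3. Lemma.** *Let $\xi$ be an infinitely divisible vector in $\mathbb R^d$ and $P$ a polynomial. If $P(\xi)$ is Gaussian, then $P(\xi)=L(\xi)$ almost surely for an affine function $L$.*

*Proof.* Restricting to the affine hull of the support, we may suppose that no hyperplane carries $\xi$. Suppose $P$ has degree $m\ge2$. In (2), take for the $y_j^e$ independent copies of the $m$-th convolution root of $\xi$, and put $\eta_j=y_j^1-y_j^0$. Then

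$$\|B(\eta_1,\dots,\eta_m)\|_{L^p}\le2^m\|P(\xi)\|_{L^p}=O(\sqrt p).$$

The vector $\eta_1$ is symmetric, infinitely divisible, and carried by no hyperplane. Write it as a sum $\eta'+\eta''$ of independent symmetric vectors, where $\eta'$ comprises the Gaussian part and the jumps of length at most $r$. For $r$ large, the covariance $\Sigma$ of $\eta'$ is positive definite. All cumulants of $u\cdot\eta'$ are nonnegative. So for even $p$,

$$\mathbb E(u\cdot\eta_1)^p\ge\mathbb E(u\cdot\eta')^p\ge(p-1)!!\,(u\cdot\Sigma u)^{p/2}\ge(c\sqrt p\,|u|)^p,$$

with $c>0$ independent of $p$ and $u$. Apply this conditionally to each argument of $B$ in turn. For all unit vectors $y_1,\dots,y_m$ we obtain

$$\|B(\eta_1,\dots,\eta_m)\|_{L^p}\ge(c\sqrt p)^m\,|B(y_1,\dots,y_m)|.$$

Letting $p\to\infty$ gives $B=0$, a contradiction. ∎

## §. 2. Some inequalities for independent trials

In this section and the next, $(Z_\nu)_{\nu\le n}$ may be the $n$-th row of any triangular array of independent vectors in $\mathbb R^d$.

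**2.1.** For $I\subset\{1,\dots,n\}$, put $\tilde Y_I=\sum_{\nu\in I}\tilde Z_\nu$ and $Q_I=\sum_{\nu\in I}q_\nu$. We need the classical comparison

$$\tfrac1{64}\min(1,Q_I(u))\le[u\cdot\tilde Y_I]\le\min(1,Q_I(u)). \tag{4}$$

For the upper bound, truncate the symmetric variables $\zeta_\nu=u\cdot\tilde Z_\nu$ at $1$. Then add the probability that some term is truncated to the variance of the truncated sum.

For the lower bound, put $W=\sum_I\zeta_\nu^2$. Given the $|\zeta_\nu|$, the Paley–Zygmund inequality shows that $(\sum_I\zeta_\nu)^2\ge W/2$ with probability at least $1/12$. Since $\frac12\min(1,x)\le1-e^{-x}\le\min(1,x)$, independence gives

$$[u\cdot\tilde Y_I]\ge\tfrac1{24}\,(1-\mathbb Ee^{-W})\ge\tfrac1{24}\,(1-e^{-Q_I(u)/2})\ge\tfrac1{64}\min(1,Q_I(u)).$$

**2.2.** Condition (N) allows us to divide the trials into groups, each of which controls the dispersion of the whole sum in all directions at once.

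**Lemma.** *Assume (N) and fix $m\ge1$. There are partitions of $\{1,\dots,n\}$ into sets $I_1,\dots,I_m$, and numbers $\gamma_n\to0$, such that*

$$[u\cdot\tilde Y_n]\le64m\,[u\cdot\tilde Y_{I_j}]+\gamma_n\qquad(u\in\mathbb R^d,\ 1\le j\le m). \tag{5}$$

*Proof.* Fix $\gamma>0$. It suffices to obtain (5) for all large $n$ with $3m\gamma$ in place of $\gamma_n$.

Let $\Lambda$ be the sum of the laws of the $\tilde Z_\nu$, and let $U=\{u:Q(u)\le1\}$. By 1.2, the envelope $G=\sup_Ug_u$ has $\int G\,d\Lambda\le d^2$. The subgraphs $\{(z,t):t<1,\ t<(u\cdot z)^2\}$ form a Vapnik–Chervonenkis class whose index depends only on $d$. A class of functions with this property is covered by a number of $L^1(\Lambda)$-balls of radius $\theta\int G\,d\Lambda$ which depends only on $\theta$ and the index.[8] Hence there are $w_1,\dots,w_N\in U$, with $N$ bounded in terms of $\gamma$ and $d$, such that each $u\in U$ satisfies

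$$\sum_\nu|q_\nu(u)-q_\nu(w_i)|\le\gamma\quad\text{for some } i.$$

Assign each index $\nu$, independently and uniformly, to one of the $m$ groups. Then $Q_{I_j}(w_i)$ has mean $Q(w_i)/m$ and variance at most $\sum_\nu q_\nu(w_i)^2\le2\varepsilon_n$. As soon as $2mN\varepsilon_n<\gamma^2$, Chebyshev's inequality provides a partition with $Q_{I_j}(w_i)\ge Q(w_i)/m-\gamma$ for all $i,j$.

For this partition, $Q_{I_j}\ge Q/m-3\gamma$ on $U$. The functions $Q_I$ are continuous and nondecreasing along rays, so

$$\min(1,Q_{I_j}(u))\ge\tfrac1m\min(1,Q(u))-3\gamma\qquad\text{for all }u.$$

Now apply (4). ∎

---

[8] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes* (1996), Theorem 2.6.7. The statement is unchanged when the measure is multiplied by a constant.

---

## §. 3. Case of polynomials

Throughout this section (N) holds, and the $P_n$ are polynomials on $\mathbb R^d$ of degree at most a fixed number $m$. Their coefficients are arbitrary.

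**3.1.** The first result is of Remez type. It passes from smallness in probability to uniform smallness on a convex set.

**Proposition.** *If $P_n(Y_n)\to0$, there are closed convex sets $E_n$ such that*

$$\Pr(Y_n\in E_n)\to1,\qquad\sup_{E_n}|P_n|\to0 .$$

*One can take $E_n=\{|\Phi_n|\le1\}$, where $\Phi_n:\mathbb R^d\to\mathbb R^d$ is affine and $\Phi_n(Y_n)\to0$.*

*Proof.* We prove the first assertion by induction on $m$, the case $m=0$ being trivial.

Let $B=P_n^{(m)}$. Take the partition of 2.2 and put $\xi_j=\tilde Y_{I_j}$. By (2), $B(\xi_1,\dots,\xi_m)$ is a signed sum of $2^m$ variables distributed as $P_n(Y_n)$, so it tends to $0$. Choose positive numbers $\theta=\theta_n\to0$ so slowly that, for large $n$,

$$\Pr\big(|B(\xi_1,\dots,\xi_m)|>\theta^{m+1}\big)\le\theta^m .$$

Define

$$U_j=\{u:\Pr(|u\cdot\xi_j|>\theta)\le\theta\},\qquad C_n=\{y:|u\cdot y|\le1\text{ for all }u\in U_1\cup\dots\cup U_m\}.$$

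For $u\in U_j$ we have $[u\cdot\xi_j]\le2\theta$. Lemma 1.2, applied to the law of $\tilde Y_n$, and (5) give

$$\Pr(\tilde Y_n\notin C_n)\le d^2(128m\theta+\gamma_n)\to0 .$$

By Fubini's theorem there are therefore points $c_n$ with $\Pr(Y_n\in c_n+C_n)\to1$.

Fix $y_1,\dots,y_m\in C_n$. We claim that for $j=1,\dots,m$,

$$\Pr\big(|B(y_1,\dots,y_{j-1},\xi_j,\dots,\xi_m)|>\theta^{m+2-j}\big)\le\theta^{m+1-j}. \tag{6}$$

This holds for $j=1$. Suppose it holds for some $j<m$. Outside an event of probability at most $\theta^{m-j}$, the conditional probability of the event in (6), given $\xi_{j+1},\dots,\xi_m$, is at most $\theta$. By independence, this means that the linear form

$$\theta^{-(m+1-j)}B(y_1,\dots,y_{j-1},\,\cdot\,,\xi_{j+1},\dots,\xi_m)$$

belongs to $U_j$. Its modulus at $y_j$ is then at most $1$, which proves (6) for $j+1$.

For $j=m$, (6) says that $\theta^{-1}B(y_1,\dots,y_{m-1},\cdot)\in U_m$. Thus $|B|\le\theta$ on $C_n^m$.

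It follows that $T_n(y)=B(y-c_n,\dots,y-c_n)/m!$ tends uniformly to $0$ on $c_n+C_n$. The polynomial $P_n-T_n$ has degree at most $m-1$, and $(P_n-T_n)(Y_n)\to0$. Intersect $c_n+C_n$ with the set supplied for it by the induction hypothesis. This proves the first assertion.

For the second, intersect $E_n$ with a large ball and enlarge it slightly, so that it becomes a body with the same two properties. If $\Psi_n$ is a John map of this body, the coefficients of $P_n\circ\Psi_n^{-1}$ tend to $0$. Take $\Phi_n=\Psi_n/\lambda_n$, with $\lambda_n\to\infty$ slowly enough. ∎

**3.2. Theorem.** *If the laws of $P_n(Y_n)$ are tight, there are invertible affine maps $\Psi_n$ such that the laws of $\Psi_n(Y_n)$ are tight and the coefficients of $P_n\circ\Psi_n^{-1}$ are bounded. All limit laws of $\Psi_n(Y_n)$ are infinitely divisible.*

*Consequently, every limit law of $P_n(Y_n)$ is that of a polynomial of degree at most $m$ in an infinitely divisible vector of $\mathbb R^d$.*

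*Proof.* For $i\ge1$, let $M_{n,i}$ be the infimum of $\sup_E|P_n|$ over the compact convex sets $E$ with $\Pr(Y_n\notin E)\le2^{-i-1}$. It is finite. It is also bounded in $n$. Otherwise $P_n(Y_n)/M_{n,i}\to0$ along a subsequence, and 3.1 would contradict the definition of $M_{n,i}$.

So there are constants $M_i\ge1$ and such sets $E_{n,i}$ on which $|P_n|\le M_i$. Replace $E_{n,i}$ by $\bigcap_{l\ge i}E_{n,l}$. The sets now increase with $i$, and $\Pr(Y_n\notin E_{n,i})\le2^{-i}$. Choose $c_n\in E_{n,1}$, and let $D_n$ be the convex hull of the sets

$$(E_{n,i}-c_n)/M_i,\qquad1\le i\le n.$$

Let $h_1,\dots,h_j$ belong to the sets with indices $i_1,\dots,i_j$, and let $i$ be the largest of these indices. Applying (3) on $E_{n,i}$ gives

$$|P_n^{(j)}(c_n)(h_1,\dots,h_j)|\le\frac{(4m^2)^jM_i}{M_{i_1}\cdots M_{i_j}}\le(4m^2)^j .$$

By multilinearity, this bound extends to all $h_1,\dots,h_j\in D_n$. Since $|P_n(c_n)|\le M_1$, Taylor's formula bounds $P_n$ on $c_n+D_n$ independently of $n$. The same is true on a slightly larger body.

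Let $\Psi_n$ be a John map of that body. Then $P_n\circ\Psi_n^{-1}$ has bounded coefficients. If $n\ge i$ and $Y_n\in E_{n,i}$, then $|\Psi_n(Y_n)|\le d+2dM_i$. This proves tightness.

Let $u_n$ be the linear part of one coordinate of $\Psi_n$. By tightness, there is $t>0$ with $[tu_n\cdot\tilde Y_n]<1/64$ for all $n$. By (4), $Q(tu_n)<1$, so $\max_\nu q_\nu(tu_n)\le2\varepsilon_n\to0$. The summands of $\Psi_n(Y_n)$, centred at their coordinatewise medians, are thus uniformly infinitesimal. By Khinchin's theorem, limits of shifted sums of such independent vectors are infinitely divisible. The last assertion follows by extracting subsequences. ∎

**3.3. Corollary.** *If $P_n(Y_n)\Rightarrow\mathcal N(0,1)$, there are affine maps $L_n:\mathbb R^d\to\mathbb R$ and $\Phi_n:\mathbb R^d\to\mathbb R^d$ such that*

$$\Phi_n(Y_n)\to0,\qquad\|P_n-L_n\|_{\{|\Phi_n|\le1\}}\to0 .$$

*Proof.* By 3.2, every subsequence has a further subsequence along which $\Psi_n(Y_n)\Rightarrow\xi$ and $P_n\circ\Psi_n^{-1}\to P$. Here $\xi$ is infinitely divisible and $P(\xi)$ is Gaussian. By 1.3, $P(\xi)=L(\xi)$ with $L$ affine, so $P_n(Y_n)-L(\Psi_n(Y_n))\to0$ along this subsequence.

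Hence the infimum of $[P_n(Y_n)-L(Y_n)]$ over affine $L$ tends to $0$ along the whole sequence. Choose $L_n$ accordingly, apply 3.1 to $P_n-L_n$, and use (3). ∎

## §. 4. The general theorem

**4.1.** We return to $f\{V\}=F(A(V))$ and consider three cases. In the last two, $\mu_n$ denotes a sequence in a compact subset of $\Omega$.

**(A)** $F$ is a polynomial and $\Omega=\mathbb R^d$.

**(B)** There is a polynomial $\Pi(t,y)$ with $\Pi(F(y),y)=0$ and $\partial_t\Pi(F(y),y)\neq0$ on $\Omega$, and $Y_n-\mu_n\to0$.

**(C)** For some $\delta,c>0$, we have $n^\delta(Y_n-\mu_n)\to0$ and $H_n=O(n^c)$.

The functions in (B) include rational functions, simple eigenvalues of a covariance matrix, and the correlation coefficient where it does not vanish. The convergence required in (C) holds with $\mu_n=A(V_n)$ if $\sup_\nu\mathbb E|\alpha(X_\nu)|^p<\infty$ for some $p>1$, by the von Bahr–Esseen inequality.

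**4.2. Theorem**

*Let $H_n>0$ be given. Assume (N) and one of (A), (B), (C). Then (1) holds for some constants $K_n$ if and only if there exist, for large $n$, closed convex sets $E_n\subset\Omega$ and distributions $W_n$ in the convex sets $J_n=\{V:A(V)\in E_n\}$ with the following properties.*

1) *$\Pr(S_n\in J_n)\to1$.*

2) *For suitable constants $\kappa_n$,*
$$\frac{H_n}{n}\sum_{\nu=1}^nf'\{W_n,X_\nu\}-\kappa_n\Rightarrow\mathcal N(0,1).$$

3) *Uniformly over $V\in J_n$ and over the differences $T$ of two members of $J_n$,*
$$H_n\iint f''\{V,x,x'\}\,dT(x)\,dT(x')\to0 .$$

*When these conditions hold, 2) holds for every choice of $W_n\in J_n$.*

**4.3. *Proof***

**4.3.1. *Sufficiency.*** This is the argument of von Mises and Garti. Assume 1) and 3), and take any $W_n\in J_n$. Taylor's formula on the segment from $W_n$ to $S_n$ gives

$$H_n\Big(f\{S_n\}-f\{W_n\}-\int f'\{W_n,x\}\,d(S_n-W_n)(x)\Big)\to0 .$$

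So (1) holds for some $K_n$ exactly when 2) holds. This proves sufficiency and the last assertion. It also shows that for necessity we need only obtain 1) and 3).

**4.3.2. *Necessity.*** Assume (1). We construct affine maps $L_n:\mathbb R^d\to\mathbb R$ and $\Phi_n$, the latter with at most $2d+1$ coordinates, such that

$$\Phi_n(Y_n)\to0,\qquad E_n=\{|\Phi_n|\le1\}\subset\Omega,\qquad\|R_n\|_{E_n}\to0, \tag{7}$$

where $R_n=H_n(F-K_n)-L_n$. Since $R_n''=H_nF''$, this implies 1) and 3).

In case (A), this is Corollary 3.3.

In case (C), choose $m\ge2$ with $(m+1)\delta>c$. Let $P_n$ be the Taylor polynomial of order $m$ of $H_n(F-K_n)$ at $\mu_n$. On the ball $D_n$ with centre $\mu_n$ and radius $n^{-\delta}$,

$$\|H_n(F-K_n)-P_n\|_{D_n}=O(n^{c-(m+1)\delta})\to0 .$$

Hence $P_n(Y_n)\Rightarrow\mathcal N(0,1)$. Apply 3.3, and append to $\Phi_n$ the coordinates $n^\delta(y-\mu_n)$.

In case (B), choose $r_n\to0$ with $(Y_n-\mu_n)/r_n\to0$, and let $D_n$ be the ball with centre $\mu_n$ and radius $r_n$. Since $F(Y_n)-F(\mu_n)\to0$ and the limit in (1) is nondegenerate,

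$$H_n\to\infty,\qquad K_n-F(\mu_n)\to0 . \tag{8}$$

We have $\Pi(t,y)=(t-F(y))\,\omega(t,y)$, where

$$\omega(t,y)=\int_0^1\partial_t\Pi\big(F(y)+s(t-F(y)),y\big)\,ds .$$

By (8) and compactness, for large $n$ the function $\omega(K_n,\cdot)$ is bounded away from zero on $D_n$, and its first two derivatives are bounded there, uniformly in $n$. Put

$$P_n(y)=-\frac{H_n\,\Pi(K_n,y)}{\omega(K_n,\mu_n)},\qquad\chi_n(y)=\frac{\omega(K_n,\mu_n)}{\omega(K_n,y)} .$$

Then $H_n(F-K_n)=P_n\chi_n$ on $D_n$, and $\|\chi_n-1\|_{D_n}=O(r_n)$. Hence $P_n(Y_n)\Rightarrow\mathcal N(0,1)$, and the $P_n$ have bounded degree.

Apply 3.3, and append to $\Phi_n$ the coordinates $(y-\mu_n)/r_n$ and $\sqrt{r_n}\,L_n(y)$. Both tend to $0$ at $y=Y_n$. On the resulting set $E_n$ we have $\|L_n\|_{E_n}\le3r_n^{-1/2}$. The identity

$$R_n=(P_n-L_n)\chi_n+L_n(\chi_n-1)$$

now gives (7). ∎

**4.4. *Remarks on the hypotheses***

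1. Condition (N) cannot be omitted. Let $X_1$ be the cube root of a standard Gaussian variable, let the other observations vanish, and let $f$ be the cube of the mean. Then $n^3f\{S_n\}$ is standard Gaussian, and 2) fails.

2. Some smoothness is needed. For standard Gaussian observations in the plane, $\alpha(x)=x$ and the Lipschitz function $F(y)=2y_1y_2/|y|$, polar coordinates show that $\sqrt n\,F(Y_n)$ is standard Gaussian (Shepp's example). It is not asymptotically linear.

3. It matters that $d$ is fixed. In growing dimension, terms of higher degree can themselves be asymptotically Gaussian.[9]

4. For analytic $F$ outside (A) and (B), we do not know whether the rates in (C) can be dispensed with.

---

[9] See K. H. Huang, M. Austern and P. Orbanz, *Gaussian universality for approximately polynomial functions of high-dimensional data*, arXiv:2403.10711.

---

## §. 5. Case of identical collectives

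**5.1.** Let all the $X_\nu$ have the same distribution $V$, with $\alpha$ integrable and $\mu=A(V)\in\Omega$. Von Mises' variance and its empirical version are

$$\sigma^2=\mathbb E\big(F'(\mu)(\alpha(X_1)-\mu)\big)^2\in[0,\infty],\qquad \hat\sigma_n^2=\frac1n\sum_{\nu=1}^n\big(F'(Y_n)(\alpha(X_\nu)-Y_n)\big)^2 .$$

Let $S_n^*$ be the empirical distribution of $n$ independent draws from $S_n$.

**5.2. Theorem**

*In the setting of 5.1, assume one of (A), (B), (C), with $\mu_n=\mu$. If (1) holds, then:*

**1°** *$H_{n'}/H_n\to\sqrt\lambda$ whenever $n'/n\to\lambda\in(0,\infty)$.*

**2°** *$H_n(K_n-f\{V\})\to0$.*

**3°** *$H_n^2\hat\sigma_n^2/n\to1$, and therefore $\sqrt n\,(f\{S_n\}-f\{V\})/\hat\sigma_n\Rightarrow\mathcal N(0,1)$.*

**4°** *The conditional law of $H_n(f\{S_n^*\}-f\{S_n\})$, given the observations, tends in probability to $\mathcal N(0,1)$.*

**5°** *$\liminf n/H_n^2\ge\sigma^2$. If $n/H_n^2\to\tau^2\in(0,\infty)$ and $\mathbb E|\alpha(X_1)|^{4/3}<\infty$, then $\tau^2=\sigma^2$.*

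For linear statistics, 3° goes back to Raikov, and 4° is contained in a theorem of Mammen.[10] The exponent $4/3$ is familiar as a sufficient condition for $U$-statistics of order two.[11]

**5.3. *Proof***

Let $l_n$ be affine functions with $l_n(Y_n)\Rightarrow\mathcal N(0,v)$, where $v\ge0$. Then $l_n(Y_n)$ is the sum of the $n$ identically distributed terms $\zeta_\nu=l_n(\alpha(X_\nu))/n$. Their characteristic function $\varphi_n$ satisfies $n\log\varphi_n(t)\to-vt^2/2$ locally uniformly. Consequently

$$l_n(Y_{n'})\Rightarrow\mathcal N(0,v/\lambda)\qquad\text{if }n'/n\to\lambda. \tag{9}$$

The normal convergence criterion gives, for each $\epsilon>0$,

$$n\Pr(|\zeta_1|>\epsilon)\to0,\qquad n\,\mathbb E(\zeta_1^2;|\zeta_1|\le\epsilon)\to v .$$

The sum of the truncated squares has variance at most $\epsilon^2(v+o(1))$. So $\sum\zeta_\nu^2\to v$, and

$$\max_\nu|\zeta_\nu|\to0,\qquad\frac1{n^2}\sum_{\nu=1}^n\big(l_n(\alpha(X_\nu))-l_n(Y_n)\big)^2\to v . \tag{10}$$

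We apply these facts to the maps in (7): to $L_n$ with $v=1$, and to the coordinates of $\Phi_n$ with $v=0$.

*Proof of 1° and 2°.* By (9), $Y_{n'}\in E_n$ with probability tending to one, and

$$H_n(F(Y_{n'})-K_n)\Rightarrow\mathcal N(0,1/\lambda).$$

Compare this with (1) at the index $n'$. The convergence of types theorem gives 1°, and also $H_n(K_{n'}-K_n)\to0$. In particular $H_{2n}\ge1.4\,H_n$ for large $n$. As in (8), $K_n\to F(\mu)$. Summing along the indices $2^jn$,

$$H_n|K_n-F(\mu)|\le\sum_{j\ge0}1.4^{-j}\ \sup_{l\ge n}H_l|K_{2l}-K_l|\to0 .$$

*Proof of 3°.* Suppose $|\Phi_n(Y_n)|\le\frac12$. Then $Y_n+h\in E_n$ whenever $|\Phi_n'h|\le\frac12$. By homogeneity, for every $h$,

$$|H_nF'(Y_n)h-L_n'h|\le2\|R_n\|_{E_n}\,|\Phi_n'h| .$$

Take $h=(\alpha(X_\nu)-Y_n)/n$ for $\nu=1,\dots,n$. The triangle inequality in $\ell^2$ and (10) give $H_n\hat\sigma_n/\sqrt n\to1$. Combine this with 2°.

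*Proof of 4°.* Put $Y_n^*=A(S_n^*)$. Given the observations, $l_n(Y_n^*)-l_n(Y_n)$ is a sum of independent centred terms bounded by $2\max|\zeta_\nu|$. Its variance is the second expression in (10). Hence $\Phi_n(Y_n^*)\to0$, and $L_n(Y_n^*)-L_n(Y_n)$ is conditionally asymptotically $\mathcal N(0,1)$. Conclude by (7).

*Proof of 5°.* Keep in $\hat\sigma_n^2$ only the terms with $|\alpha(X_\nu)|\le M$. The resulting quantity tends almost surely to

$$\mathbb E\big((F'(\mu)(\alpha(X_1)-\mu))^2;\ |\alpha(X_1)|\le M\big).$$

Use 3° and let $M\to\infty$ to get the inequality.

Under the further assumptions, $\sigma^2$ is therefore finite. The Marcinkiewicz–Zygmund strong law gives $|Y_n-\mu|^2=o(n^{-1/2})$. Taylor's formula at $\mu$ then shows that $\sqrt n\,(F(Y_n)-F(\mu))\Rightarrow\mathcal N(0,\sigma^2)$, so $\tau^2=\sigma^2$. ∎

**5.4. *Gaussian limits whose variance is not that of von Mises***

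**Theorem.** a) *There is a distribution in the plane, with integrable centred coordinates whose product is bounded, for which the sample covariance satisfies $\sqrt n\,M_{11}\{S_n\}\Rightarrow\mathcal N(0,4/3)$, whereas $\sigma^2=1/3$.*

b) *Let $\alpha(x)=x$ and $F(y)=y_0+y_1y_2+y_3y_4$. For every $p\in[1,4/3)$ there is a centred distribution on $\mathbb R^5$, with finite moment of order $p$, for which $\sqrt n\,f\{S_n\}\Rightarrow\mathcal N(0,2)$, whereas $\sigma^2=1$.*

**5.4.1. *A construction.*** Take sequences $a_j\to0$ and $s_j$, with $a_0=s_0=0$, $s_1=1$ and $\sum|a_j-a_{j-1}|<\infty$. Assume that, for some $\rho<2$,

$$s_{j-1}\le s_j\le\rho\,s_{j-1}\quad(j\ge2),\qquad\delta_j=s_j|a_j-a_{j-1}|\to0 .$$

We define two variables $b$ and $c$. Each has a random *level*, equal to $j\ge1$ with probability $4^{-j}$ and to $0$ with probability $2/3$. Each vanishes at level $0$. At level $j$,

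$$b=4^j(a_j-a_{j-1}),\qquad c=\pm\,2^j\sqrt{s_j^2-s_{j-1}^2},$$

with a symmetric sign. Both are integrable and centred. If the values at levels above $l$ are replaced by zero, then $b$ has mean $a_l$ and $c$ has variance $s_l^2$.

Define $j=j(n)$ by $4^j\le n<4^{j+1}$. Let bars denote means of $n$ independent copies, and put $G_n=\sqrt n\,\bar c/s_j$.

Fix $h$. The probability that some copy of $b$ has level above $j+h$ is at most $4^{1-h}$, and likewise for $c$. Once these levels are deleted, $s_j(\bar b-a_j)$ has mean of modulus at most $\sum_{j<i\le j+h}\delta_i\to0$. Its variance is at most

$$4^{-j}s_j^2\sum_{1\le i\le j+h}\frac{4^i\delta_i^2}{s_i^2}\le\sum_{1\le i\le j}\Big(\frac{\rho^2}{4}\Big)^{j-i}\delta_i^2+4^h\sum_{j<i\le j+h}\delta_i^2\to0 .$$

After the same deletion, $G_n$ has variance at most $\rho^{2h}$. Since $h$ is arbitrary, $s_j(\bar b-a_j)\to0$ and $G_n$ is tight. Whatever the joint law of $b$ and $c$, it follows that

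$$\sqrt n\,\bar b\,\bar c-a_js_j\,G_n\to0 . \tag{11}$$

Suppose that, along a sequence of values of $n$,

$$s_{j-h}/s_{j+h}\to1\quad\text{for every fixed }h. \tag{12}$$

Let $h=h_n\to\infty$ so slowly that (12) persists. The levels in $(j-h,j+h]$ contribute to $G_n$ the variance $(s_{j+h}^2-s_{j-h}^2)/s_j^2\to0$. So, up to a term tending to zero, $G_n$ is the contribution of the levels at most $j-h$. This is a sum of independent centred terms bounded by $2^{-h}$, with total variance tending to $1$. Thus $G_n\Rightarrow\mathcal N(0,1)$ along the sequence.

**5.4.2. *Proof of a).*** Take $s_j=\sqrt j$ and $a_j=1/\sqrt j$ for $j\ge1$, so that (12) holds. Divide the probability space into three events of probability $1/3$. The first is the event that $b$ has positive level, and the second that $c$ has positive level. On the third, let $e,e'$ be independent symmetric signs, and let them vanish elsewhere.

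Put $X=(b+e,\ c+e')$. The product of its coordinates is $ee'$, and $f'\{V,x\}=x_1x_2$. Hence $\sigma^2=1/3$. The variables $\sqrt n\,\bar e$ and $\sqrt n\,\bar e'$ are tight, and all the means tend to $0$. So (11) gives

$$\sqrt n\,M_{11}\{S_n\}-\big(\sqrt n\;\overline{ee'}-G_n\big)\to0 .$$

Truncate $G_n$ as at the end of 5.4.1. The expression in parentheses becomes a sum of uniformly small independent centred terms. Since $ee'c=0$, its variance tends to $1/3+1$. ∎

**5.4.3. *Proof of b).*** We use two products which supply the extra variance in turn.

Build a sequence $w_j\in[0,1]$ from successive blocks $i=1,2,\dots$. In the $i$-th block it equals $0$ for $i^2$ steps, rises linearly to $1$ in $i$ steps, equals $1$ for $i^2$ steps, and falls linearly to $0$ in $i$ steps. Put $w_j'=\sqrt{1-w_j^2}$. For each of the two sequences, the increments tend to zero, and the indices at which two consecutive terms vanish have density $1/2$.

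Fix $1<\rho<2$. For $j\ge2$, put $s_j=\rho s_{j-1}$ if $w_j=w_{j-1}=0$, and $s_j=s_{j-1}$ otherwise. Put $a_j=w_j/s_j$. Then

$$\delta_j=|w_j-w_{j-1}|\quad(j\ge2),\qquad s_j=\rho^{\,j/2+o(j)},$$

so 5.4.1 applies. At level $j$,

$$|b|\le(4/\sqrt\rho)^{\,j+o(j)},\qquad|c|\le(2\sqrt\rho)^{\,j+o(j)} .$$

As $\rho\to2$, both bases tend to $2^{3/2}$, and $2^{3p/2}<4$. So $b$ and $c$ have moments of order $p$ when $\rho$ is close to $2$.

Define $b',c',G_n'$ in the same way from $w'$. Let $X=(e,b,c,b',c')$ have independent coordinates, with $e$ a symmetric sign. Then $\sigma^2=1$, and (11) gives

$$\sqrt n\,f\{S_n\}-\big(\sqrt n\,\bar e+w_jG_n+w_j'G_n'\big)\to0 .$$

Consider a subsequence on which $w_{j(n)}\to w$. If $w>0$, then for each $h$ the sequence $s$ is eventually constant on $[j-h,j+h]$. So (12) holds, and $w_jG_n\Rightarrow\mathcal N(0,w^2)$. If $w=0$, the same conclusion follows from tightness. Likewise $w_j'G_n'\Rightarrow\mathcal N(0,1-w^2)$. The three terms are independent, so every subsequential limit is $\mathcal N(0,2)$. ∎

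***Remark***

In both examples, condition 2) of Theorem 4.2 fails for $W_n=V$ along every subsequence. The sets $J_n$ must therefore exclude the mean distribution for all large $n$, so this departure from Garti's hypotheses is unavoidable. By 3° of Theorem 5.2, von Mises' variance formula nevertheless gives the correct value in the limit when it is evaluated at $S_n$ instead of $V$.

---

[10] E. Mammen, *Bootstrap, wild bootstrap, and asymptotic normality*, Probab. Theory Related Fields 93 (1992), 439–455.

[11] V. S. Koroljuk and Yu. V. Borovskich, *Theory of U-Statistics* (1994).

\*\*\*\*\*
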